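\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\hc}{\widehat{c}}
\newcommand{\tk}{\widetilde{\kappa}}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{Estimating the Exponent of Cross--Sectional Dependence:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

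\begin{abstract}
The exponent of cross-sectional dependence records how many units of a large panel load on the common factors. Gao, Pan, Yang and Zhang (2019) estimate it from autocovariances of cross-sectional averages, and state limit theorems for a marginal estimator and a joint estimator. This paper derives the first theorem from one variance inequality and the method of moments. A single argument covers fixed and diverging lags, and three of the four conditions of the theorem are not needed. The second theorem is shown to be false as stated. A corrected version is proved by viewing the joint estimator as a least squares fit with two segments. Examples justify the amendments made to the original statements.
\end{abstract}

\section{Introduction}

The units of a large panel are seldom independent, and it matters for inference how far their dependence extends. Bailey, Kapetanios and Pesaran (2016) measure this by an exponent $\alpha_0$: out of $N$ units, $[N^{\alpha_0}]$ load appreciably on the common factors. Their estimator is built on the variance of the cross-sectional average and requires $\alpha_0>1/2$. Gao, Pan, Yang and Zhang (2019), cited below as GPYZ, reach smaller exponents by using the autocovariance at a lag $\tau$, which may grow with the sample size. Their Theorem 1 gives the asymptotic distribution of a marginal estimator, for which a scale parameter is known. Their Theorem 2 concerns the joint estimator of the exponent and the scale.

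Most of the work behind these theorems goes into a central limit theorem for sample autocovariances. GPYZ quote Hannan (1970) for fixed lags. For diverging lags they combine a truncation argument of Anderson (1971) with the theorem of Romano and Wolf (2000) on arrays whose range of dependence grows. This requires an extra moment condition, a bound on the growth of $\tau$ and a nonsingular covariance matrix. The idiosyncratic errors are handled by a separate expansion of fourth moments into four cases. Autocovariances at growing lags have also been studied by Keenan (1997), Harris, McCabe and Leybourne (2003), Wu (2009) and Anastasiou and Kley (2023). None of these results is used here.

Our simplification is to count dependent terms and ignore how far apart they lie. If $w_t$ is a moving average of order $K$, then $w_tw_{t+\tau}$ shares an innovation with at most $6K+3$ such products, whatever $\tau$ is. Asymptotic normality then follows by counting cumulants, as in the dependency graph method of Janson (1988). The time series remainders are all covered by the classical variance bound for a quadratic form in independent variables (see Whittle, 1960). For the joint estimator we borrow an idea from segmented regression (Hudson, 1966; Feder, 1975): at the optimal join point, each segment nearly satisfies its own normal equation.

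The contribution of the paper has two parts.
\begin{enumerate}
\item We give a short, self-contained proof of Theorem 1 of GPYZ, with the same remainder rates and for all $0<\alpha_0\le1$. Its conditions (i)--(iii) are dropped, and the loadings need two moments instead of six. The printed statement needs two repairs. A matrix in the variance formula must be symmetrized, and two conditions on the errors, on which the original proof relies, must be stated.
\item We show that Theorem 2 of GPYZ is false. In a simple Gaussian model it overstates the asymptotic variance of the estimated exponent by a factor of $28$. We prove the correct limit theorem, with the remainder rates claimed by GPYZ, under a signal-to-noise condition that cannot be omitted.
\end{enumerate}

Section 2 sets out the model. Section 3 defines the estimators and states the theorems. Section 4 gives the counterexamples, and Section 5 concludes. The theorems are proved in Appendix A from two lemmas, which are stated in Appendix B and proved in Appendix C.

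\section{The model}

The observations are
\begin{equation}
x_{it}=\mu_i+\bb_i'\bF_t+u_{it},\qquad i=1,\ldots,N;\ t=1,\ldots,T,
\end{equation}
where the $\mu_i$ are constants and $\bF_t=(\mathbf f_t',\ldots,\mathbf f_{t-s}')'$ stacks an $m$-dimensional factor and its first $s$ lags. The integers $m$ and $s$ are fixed. As in the theorems of GPYZ, all coordinates of the loadings share one exponent $\alpha_0\in(0,1]$. We write $M=[N^{\alpha_0}]$, where $[\cdot]$ is the integer part. The letter $C$ denotes constants that do not depend on $N$, $T$ or the lag.

\begin{assu}\label{A1}
The errors are the mean-square convergent series $u_{it}=\sum_{j\ge0}\phi_{ij}\sum_{l}\xi_{jl}\nu_{j,t-l}$, where the $\nu_{jt}$ are i.i.d.\ with mean zero and variance one. Their covariances are $E(u_{it}u_{j,t+h})=\gamma_1(h)\gamma_2(|i-j|)$, with $\sum_{i,j\le n}\gamma_2(|i-j|)=O(n)$. Moreover,
\begin{equation}\label{err}
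E\nu_{jt}^4<\infty\qquad\mbox{and}\qquad\sum_h|\gamma_1(h)|<\infty .
\end{equation}
\end{assu}

\begin{rmk}
Condition (\ref{err}) takes the place of (2.4) of GPYZ. The proof of their Lemma 2 uses $E\nu_{jt}^4<\infty$, $\sum_j|\phi_{ij}|<\infty$ and $\sup_j\sum_l|\xi_{jl}|<\infty$. The first two are not stated there, and the third is printed with ``$\le+\infty$''. Together they imply (\ref{err}), unless the errors vanish, because
\[
|\gamma_2(0)|\sum_h|\gamma_1(h)|\le\sum_j\phi_{1j}^2\Big(\sum_l|\xi_{jl}|\Big)^2 .
\]
Thus Assumption \ref{A1} asks for less than the original proof uses. Example 3 shows that neither half of (\ref{err}) can be omitted.
\end{rmk}

\begin{assu}\label{A2}
The entries of $\bb_1,\ldots,\bb_M$ are i.i.d.\ with mean $\mu_v\ne0$ and finite variance $\sigma_v^2$, and are independent of the factors and errors. The other loadings satisfy $|\sum_{M<i\le n}\bb_i|\le C$ for $M<n\le N$.
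\end{assu}

Theorem \ref{thm1} uses the last bound only for $n=N$, which is (2.7) of GPYZ. The bound for all $n$ is implicit in their (3.4), on which the joint estimator is based.

\begin{assu}\label{A3}
The factors are independent of the errors, and $\mathbf f_t=\sum_{j\ge0}b_j\boldsymbol\zeta_{t-j}$ with $\sum_j|b_j|<\infty$. The coordinates $\zeta_{kt}$ are i.i.d.\ with mean zero, variance one and finite fourth moment.
\end{assu}

Only the joint law of the loadings, factors and errors matters. We may therefore take the families $\{\zeta_{kt}\}$ and $\{\nu_{jt}\}$ to be independent.

\section{The estimation method}

Let $\tau\ge0$ be a lag, which may vary with $(N,T)$ in any way. Put $L=T-\tau$ and $v=\min(M,L)$. The sample cross-covariance of two series $X$ and $Y$ is
\[
\hc(X,Y)=\frac1L\sum_{t=1}^LX_tY_{t+\tau}-\Big(\frac1L\sum_{t=1}^LX_t\Big)\Big(\frac1L\sum_{t=1}^LY_{t+\tau}\Big).
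\]
It is applied to vector series coordinate by coordinate. Let $\bmu=\mu_v(1,\ldots,1)'$, and define the matrices $\bS=\hc(\bF,\bF')$ and $\bSig=E(\bF_t\bF_{t+\tau}')$. The scale parameter is $\kappa=\kappa_\tau=\bmu'\bSig\bmu$, which is bounded in $\tau$. Finally, let $\widehat\sigma_n=\hc(\bar x_n,\bar x_n)$, where $\bar x_{nt}=n^{-1}\sum_{i\le n}x_{it}$.

\subsection{The marginal estimator}

If $\kappa$ is known, GPYZ estimate $\alpha_0$ by
\begin{equation}\label{marg}
\widehat\alpha=1+\frac{\log(\widehat\sigma_N^2)-\log(\kappa^2)}{4\log N}.
\end{equation}

\subsection{The joint estimator}

If $\kappa$ is unknown, $(\ta,\tk)$ is a minimizer over $(\alpha,c)\in[0,1]\times\mathbb R$ of their criterion (3.8), namely
\begin{equation}\label{joint}
\sum_{n=1}^Nn^3\Big(\widehat\sigma_n-c\,\min\big(1,[N^\alpha]^2/n^2\big)\Big)^2 .
\end{equation}

\subsection{Asymptotic properties}

Put $\bd=(\bSig+\bSig')\bmu$ and define
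\begin{equation}\label{var}
\sigma_{(1)}^2=\lim\frac vM\,\sigma_v^2|\bd|^2,\qquad
\sigma_{(2)}^2=\lim v\Var(\bmu'\bS\bmu),\qquad
\sigma_\tau^2=\sigma_{(1)}^2+\sigma_{(2)}^2 .
\end{equation}
Limits are taken as $(N,T)\to(\infty,\infty)$ and, as in GPYZ, are assumed to exist. The remainders are measured by
\begin{equation}
\rho=L^{-1/2}N^{1/2-\alpha_0}+|\gamma_1(\tau)|N^{1-2\alpha_0}+L^{-1/2}N^{1-2\alpha_0},
\end{equation}
which is the sum of the three rates in (3.20) of GPYZ.

\begin{thm}\label{thm1}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $v^{1/2}\kappa\to\infty$. Then there are $E_1=O_P(\rho)$ and $E_2=1+O_P(\rho/\kappa)$ such that
\[
v^{1/2}\left(\frac{(N^{4(\widehat\alpha-\alpha_0)}-1)\kappa}{2}-E_1\right)E_2\dto\mathcal N(0,\sigma_\tau^2).
\]
\end{thm}

In particular, $E_1$ and $E_2$ can be deleted if $v^{1/2}\rho\to0$.

\begin{rmk}
The term $\sigma_{(2)}^2$ is (3.14) of GPYZ. Their (3.13) has $4\bmu'\bSig\bSig\bmu$ in place of $|\bd|^2$. The difference is $|(\bSig-\bSig')\bmu|^2$, so the two variances agree if $s=0$, if $\tau=0$, or if $\tau\to\infty$. In general (\ref{var}) must be used; see Example 2.
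\end{rmk}

We turn to the joint estimator. Let $G\sim\mathcal N(0,\sigma_\tau^2)$ and $H\sim\mathcal N(0,\sigma_{(1)}^2/7)$ be independent.

\begin{thm}\label{thm2}
Let the conditions of Theorem \ref{thm1} hold, and suppose that
\begin{equation}\label{snr}
\rho=o\big(\kappa\sqrt{\log N}\big).
\end{equation}
Then there are $E_3$ and $E_4$, both $O_P(v^{1/2}\rho/\log N)$, such that
\begin{equation}\label{jlim}
\begin{pmatrix}\tk\,v^{1/2}(N^{2(\ta-\alpha_0)}-1)-E_3\\ v^{1/2}(\tk-\kappa)-E_4\end{pmatrix}
\dto
\begin{cases}(-H,\ G+H)',&\alpha_0<1,\\ (-2\max(H,0),\ G+H)',&\alpha_0=1.\end{cases}
\end{equation}
\end{thm}

Condition (\ref{snr}) holds automatically if $\alpha_0=1$, or if $\alpha_0\ge1/2$ and $\tau$ is fixed. Example 4 shows that it cannot be omitted in general.

\begin{rmk}
For $\alpha_0<1$ the limit (\ref{jlim}) is centred normal with covariance matrix
\[
\frac17\begin{pmatrix}\sigma_{(1)}^2&-\sigma_{(1)}^2\\-\sigma_{(1)}^2&8\sigma_{(1)}^2+7\sigma_{(2)}^2\end{pmatrix},
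\qquad\mbox{whereas GPYZ state}\qquad
\sigma_\tau^2\begin{pmatrix}4&-2\\-2&1\end{pmatrix}.
\]
These differ unless $\sigma_\tau^2=0$. In their proof, the linear term of the local criterion $g_N(s_1,s_2)$ has the wrong sign. The terms of (\ref{joint}) with $n\le M$ are also discarded there, although these are the terms that separate $\kappa$ from $\kappa M^2$.
\end{rmk}

\section{Examples}

This section explains the differences between our statements and the printed ones. It is not used in the proofs. In every example $m=1$, the $\zeta_t$ are standard normal, the strong loadings are $\mathcal N(1,1)$ and the weak loadings are zero. Except in Example 3, the errors are i.i.d.\ standard normal. All printed hypotheses of Theorems 1 and 2 of GPYZ hold in each case.

\subsection{Example 1: the limit of the joint estimator}

Take $s=0$, $f_t=\zeta_t+\zeta_{t-1}$, $\tau=1$, $\alpha_0=3/4$ and $T=N$. Then $\kappa=1$, $\sigma_\tau^2=\sigma_{(1)}^2=4$ and $v^{1/2}\rho\to0$, so all remainders are negligible. By Theorem \ref{thm2}, the first coordinate in (\ref{jlim}) has asymptotic variance $4/7$. Theorems 2 and 3 and Proposition 2(iii) of GPYZ all give $16$.

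\subsection{Example 2: lagged loadings}

Change Example 1 by taking $s=1$ and $f_t=\zeta_t$. Then $\bSig=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $\kappa=1$. The printed variance is $0$, while (\ref{var}) gives $2$.

\subsection{Example 3: heavy tails or long memory in the errors}

Change Example 1 by taking $\alpha_0=1/4$ and $L=N^2$. Both error processes below have $\gamma_1(1)=0$, so $v^{1/2}\rho\to0$. The conclusion of Theorem \ref{thm1} would then force $N^2\widehat\sigma_N=O_P(N^{1/2})$.

(a) Let $u_{it}=\nu_{2i,t}+\nu_{2i,t-1}+\nu_{2i+1,t}-\nu_{2i+1,t-1}$, where $P(\nu_{jt}^2>x)\sim cx^{-9/8}$. Then $N^2\widehat\sigma_N$ contains the term $L^{-1}\sum_{i\le N,\,t\le L}(\nu_{2i,t}^2-\nu_{2i+1,t}^2)$. Divided by $N^{2/3}$, this term has a nondegenerate stable limit. The other terms are $O_P(N^{1/2})$, by bounds that use only two moments of $\nu_{jt}$. So the conclusion fails.

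(b) Let the errors be Gaussian and independent across $i$, with $\gamma_1(2h)=(1+|h|)^{-1/10}$ and $\gamma_1(2h+1)=0$. The sequence $(1+h)^{-1/10}$ is convex and tends to zero, so such a process exists, has a spectral density, and is a two-sided moving average. With $U_t=\sum_{i\le N}u_{it}$, the Gaussian quadratic form $\hc(U,U)$ has $|E\hc(U,U)|\asymp NL^{-1/10}=N^{4/5}$. By the Paley--Zygmund inequality, it is at least of this order with probability bounded away from zero. The other terms of $N^2\widehat\sigma_N$ are $O_P(N^{3/4})$ by the Cauchy--Schwarz inequality. Again the conclusion fails.

\subsection{Example 4: dominant errors}

Take $s=\tau=0$, $f_t=\zeta_t$, $\alpha_0=1/4$ and $T=N$, so that $\rho\sim N^{1/2}$. We use the notation of Appendix A, with the norm $\|\cdot\|_{[N]}$ and its inner product. Put $a_n=n/N$. Lemma \ref{lem1} gives $\|y/N-a\|_{[N]}=o_P(1)$. Hence $k=[N^{\ta}]$ maximizes $\langle a,g_j\rangle/\|g_j\|_{[N]}$ over $j$, up to $o_P(1)$. This ratio tends to $2/3$ for $j=N$, and its numerator never exceeds $1$. So, with probability tending to one, $\|g_k\|_{[N]}\le2$ and $|\tk|k^2\ge N/4$. The first bound gives $N/k=O_P(1)$. The second then gives $|\tk(N^{2(\ta-\alpha_0)}-1)|\ge\rho/5$, which no remainder of order $\rho/\log N$ can absorb.

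\section{Conclusions and discussion}

The limit theorem of GPYZ for the marginal estimator follows from two elementary lemmas, and the lag is restricted only by $v^{1/2}\kappa_\tau\to\infty$. The joint estimator has a different limit from the one reported. Sampling error in the factor autocovariance rescales all the $\widehat\sigma_n$ alike to first order, so it affects $\tk$ but not $\ta$. Confidence intervals based on Theorems 2 and 3 of GPYZ should be recomputed accordingly. We have not considered unequal exponents or the estimation of $\sigma_{(1)}^2$.

\appendix

\section{Proofs of the main results}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $a\wedge b$ for the minimum and $a\vee b$ for the maximum. For a centred stationary series $X$, put $\lambda(X)=(\sum_h|EX_0X_h|)^{1/2}$.

\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}
\textbf{Step 1: the errors.} Let $\bB_n=\sum_{i\le n}\bb_i$, $U_{nt}=\sum_{i\le n}u_{it}$ and $y_n=n^2\widehat\sigma_n$. Since $\hc$ is bilinear and ignores additive constants,
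\[
y_n=\bB_n'\bS\bB_n+r_n,\qquad r_n=\bB_n'\hc(\bF,U_n)+\bB_n'\hc(U_n,\bF)+\hc(U_n,U_n).
\]
Each coordinate of $\bF$ has $\lambda\le\sum_j|b_j|$. By Assumption \ref{A1}, $|EU_{nt}U_{n,t+h}|\le Cn|\gamma_1(h)|$, so $\lambda(U_n)^2\le Cn$. Also $|\bB_n|\le C+\sum_{i\le M}|\bb_i|$. This last bound is independent of the factors and errors, and has $L^2$ norm $O(M)$. Lemma \ref{lem1} therefore gives $\bS-\bSig=O_P(L^{-1/2})$ and
\begin{equation}\label{r}
\|r_n\|_2\le C\Big(M\sqrt{n/L}+n|\gamma_1(\tau)|+n/\sqrt L\Big)\le CM^2\rho\sqrt{n/N}.
\end{equation}

\textbf{Step 2: the common component.} Let $\bar\bb=\bB_M/M$ and $A=\bar\bb'\bS\bar\bb$. As $\bar\bb-\bmu=O_P(M^{-1/2})$,
\begin{equation}\label{A}
A-\kappa=(\bmu'\bS\bmu-\kappa)+\frac1M\sum_{i\le M}\bd'(\bb_i-\bmu)+o_P(M^{-1/2}).
\end{equation}
The two leading terms are independent. By passing to subsequences, we may assume that the bounded quantities $v/M$, $v/L$, $\bd$ and $L\Var(\bmu'\bS\bmu)$ converge. Lemma \ref{lem2} and the classical central limit theorem then give $v^{1/2}(A-\kappa)\dto\mathcal N(0,\sigma_\tau^2)$. In particular $A/\kappa\to1$ in probability.

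\textbf{Step 3: the estimator.} Put $Y=N^{-2\alpha_0}y_N$, $Y_0=N^{-2\alpha_0}\bB_N'\bS\bB_N$ and $\psi(x)=(x^2-\kappa^2)/(2\kappa)$. By (\ref{marg}) and (\ref{r}),
\[
(N^{4(\widehat\alpha-\alpha_0)}-1)\kappa/2=\psi(Y),\qquad Y-Y_0=O_P(\rho).
\]
Since $Y_0=A+O_P(1/M)$, Step 2 yields
\[
v^{1/2}\psi(Y_0)=v^{1/2}(Y_0-\kappa)\,\frac{Y_0+\kappa}{2\kappa}\dto\mathcal N(0,\sigma_\tau^2).
\]
We obtain $(\psi(Y)-E_1)E_2=\psi(Y_0)$ by setting
\[
(E_1,E_2)=\begin{cases}\big(\psi(Y)-\psi(Y_0),\ 1\big),&|Y|\le3\kappa,\\ \big(0,\ \psi(Y_0)/\psi(Y)\big),&|Y|>3\kappa.\end{cases}
\]
With probability tending to one, $|Y_0|\le2\kappa$. In the first case we then have $|E_1|\le\frac52|Y-Y_0|$. In the second case $|\psi(Y_0)|\le\psi(Y)$, so $|E_2-1|\le2\le2|Y-Y_0|/\kappa$. Hence $E_1$ and $E_2$ have the stated orders.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
We keep the notation above, and discard events of vanishing probability without comment. For a sequence $z$ let $\|z\|_{[j]}^2=\sum_{n\le j}z_n^2/n$. The \emph{weight} of a set of integers is the sum of their reciprocals. Put
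\[
g_j(n)=(n\wedge j)^2/j^2,\qquad z_n=y_n/M^2,\qquad k=[N^{\ta}],\qquad\theta=\tk k^2/M^2 .
\]
Note that $\|g_j\|_{[j]}\le1$. By (\ref{joint}), the pair $(k,\theta)$ minimizes $\|z-cg_j\|_{[N]}$ over $1\le j\le N$ and $c\in\mathbb R$. Thus a parabola followed by a constant is fitted to $z$. Let
\[
e=z-Ag_M,\qquad \delta=v^{-1/2}+\rho/\log N,\qquad J=[\sqrt{MN}\,].
\]
By hypothesis $\delta=o(\kappa)$. Also $\rho\sqrt{J/N}=o(\delta)$: if $\alpha_0<1$ then $J/N$ decays like a power of $N$, and if $\alpha_0=1$ then $\rho=O((vM)^{-1/2})$.

\medskip
\textbf{Step 1: the noise $e$.} Let $\bD_n=\bB_n-(n\wedge M)\bar\bb$. Then $E|\bD_n|^2\le Cn$ for $n\le M$, $|\bD_n|\le C$ for $n>M$, and $\max_n|\bD_n|=O_P(M)$. We have
\begin{equation}\label{e}
M^2e_n=(n\wedge M)\bar\bb'(\bS+\bS')\bD_n+\bD_n'\bS\bD_n+r_n .
\end{equation}
So $|e_n|\le O_P(1)|\bD_n|/M+|r_n|/M^2$, where the $O_P(1)$ does not depend on $n$. With (\ref{r}), this gives $\|e\|_{[j]}=O_P(M^{-1/2}+\rho\sqrt{j/N})$ for nonrandom $j$. Using (\ref{snr}), we record
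\begin{equation}\label{eb}
\|e\|_{[J]}=O_P(\delta),\quad \|e\|_{[N]}=o_P\big(\kappa\sqrt{\log N}\big),\quad \sum_{n>M}\frac{|e_n|}n=O_P\Big(\frac{\log N}M+\rho\Big).
\end{equation}

For $n\le M$ we have $\bD_n=\sum_{i\le M}(1\{i\le n\}-n/M)(\bb_i-\bmu)$. Uniformly in $i$,
\[
\frac4{M^3}\sum_{n\le M}n^2\Big(1\{i\le n\}-\frac nM\Big)=h\Big(\frac iM\Big)+O\Big(\frac1M\Big),\qquad h(x)=\frac{1-4x^3}3 .
\]
The last two terms of (\ref{e}) contribute $O_P(1/M+\rho\sqrt{M/N})$ to the next sum, and $(\bS+\bS')\bar\bb=\bd+o_P(1)$. Hence
\begin{equation}\label{H}
\frac4{M^2}\sum_{n\le M}ne_n=H_M+o_P(\delta),\qquad H_M=\frac1M\sum_{i\le M}h\Big(\frac iM\Big)\bd'(\bb_i-\bmu).
\end{equation}
Now $\int_0^1h=0$ and $\int_0^1h^2=1/7$. So (\ref{A}), Lemma \ref{lem2} and Lindeberg's theorem give, along subsequences as before,
\begin{equation}\label{GH}
v^{1/2}(A-\kappa,\ H_M)\dto(G,H).
\end{equation}

\textbf{Step 2: consistency.} Let $\chi=\theta g_k-Ag_M$ and $K=k\vee M$. We first show that $\|\chi\|_{[K]}=o_P(\kappa)$. Comparing the fit with $Ag_M$ gives $\|\chi\|_{[N]}\le2\|e\|_{[N]}$. This suffices when $\alpha_0=1$, because then $J=N$.

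Let $\alpha_0<1$. Then $\|\chi\|_{[N]}^2=o_P(\kappa^2\log N)$, while $(M,J]$ and $(J,N]$ both have weight of order $\log N$. If $k>J$, then $\chi_n=\tk n^2/M^2-A$ on $(M,J]$. There $|\chi_n|\ge A/2$ outside a set of weight at most $2$, which contradicts the bound on $\|\chi\|_{[N]}$. So $k\le J$. Then $\chi_n=\theta-A$ on $(J,N]$, whence $\theta-A=o_P(\kappa)$. Next compare the fit with $\theta g_M$, which agrees with it beyond $K$. This gives
\[
\|\chi\|_{[K]}\le2\|e\|_{[J]}+|\theta-A|\,\|g_M\|_{[K]}.
\]
Here $\|g_M\|_{[K]}\le1$ if $k\le M$, and $\|g_M\|_{[K]}\le(\|\chi\|_{[K]}+|\theta|)/A$ if $k>M$. Hence $\|\chi\|_{[K]}=o_P(\kappa)$ in this case too.

Fix $\eta\in(0,1)$. If $k\le(1-\eta)M$, the fit is constant on $((1-\eta)M,M]$. If $k\ge(1+\eta)M$, it is a parabola on $(M,(1+\eta)M]$. In these two cases $\|\chi/A\|_{[K]}^2$ is, up to $o(1)$, at least
\[
\min_c\int_{1-\eta}^1(c-x^2)^2\frac{dx}x\qquad\mbox{or}\qquad\min_c\int_1^{1+\eta}(cx^2-1)^2\frac{dx}x ,
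\]
respectively. Both minima are positive, so $k/M\to1$ in probability. Since $\chi_n=(\tk-A)n^2/M^2$ for $n\le k\wedge M$, also $\tk/A\to1$ in probability.

\medskip
\textbf{Step 3: one equation for each segment.} Let $R=z-\theta g_k=e-\chi$ be the residual, and keep $\tk$ fixed. Moving the join point to $k+1$, if $k<N$, raises the fit by a constant $c_+$ on $n>k$. Moving it to $k-1$ lowers the fit by a constant $c_-$ on $n\ge k$. Here $c_\pm=\tk(2k\pm1)/M^2$ are positive and $O_P(1/M)$. Neither move improves the fit, so
\begin{equation}\label{foc}
\sum_{n>k}\frac{R_n-c_+/2}n\le0\le\sum_{n\ge k}\frac{R_n+c_-/2}n .
\end{equation}
Moreover $|R_k|/k\le k^{-1/2}\|e\|_{[J]}+O_P(1/M)$, and $(\log N)/M=o(\delta)$. This proves the first of the relations
\begin{equation}\label{normal}
\sum_{n>k}\frac{R_n}n=o_P(\delta),\qquad\frac1{M^2}\sum_{n\le k}nR_n=o_P(\delta).
\end{equation}
The second follows from the first and the normal equation $\sum_nR_ng_k(n)/n=0$.

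Put $p=\tk-A$, $q=\theta-A$ and $\delta^*=\delta+|p|+|q|$. Then $\chi_n=pn^2/M^2$ for $n\le k\wedge M$, $\chi_n=q$ for $n\ge K$, and $\chi$ is monotone in between. The interval $I=(k\wedge M,K]$ has weight $o_P(1)$. So $\sum_{n\in I}|R_n|/n=o_P(\delta^*)$, by (\ref{eb}) and the Cauchy--Schwarz inequality. At this cost we may replace $k$ by $M$ in the ranges of summation in (\ref{normal}). With (\ref{H}), we obtain
\begin{equation}\label{pq}
q\sum_{n>M}\frac1n=\sum_{n>M}\frac{e_n}n+o_P(\delta^*),\qquad p=H_M+o_P(\delta^*).
\end{equation}
If $\alpha_0<1$, the first equation and (\ref{eb}) give
\begin{equation}\label{q1}
q=O_P(\rho/\log N)+o_P(\delta^*).
\end{equation}

\textbf{Step 4: the boundary case $\alpha_0=1$.} Now $k\le M=N$ and $\bD_n=-\sum_{n<i\le M}(\bb_i-\bar\bb)$. Fix $\eta\in(0,1)$ and take maxima over $(1-\eta)M\le n\le M$. Doob's inequality and (\ref{r}) give
\[
E\max\frac{|\bD_n|^2}{M^2}\le\frac{C\eta}M,\qquad E\max\frac{r_n^2}{M^4}\le C(\eta M+1)\rho^2\le\frac{C(\eta+1/M)}v .
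\]
As $\eta$ is arbitrary and $k/M\to1$, it follows that $\max_{n\ge k}|e_n|=o_P(\delta)$.

For $n\ge k$ we have $\chi_n=q+A(1-n^2/M^2)$. Average this with weights $1/n$ over $n\ge k$, or over $n>k$ when $k<M$. Either average equals
\[
q+(1+o_P(1))A(1-k/M)+O_P(1/M)=\tfrac12(p+q)+o_P(\delta^*),
\]
because $p-q=\tk(1-k^2/M^2)$. Thus (\ref{foc}) says that $q+p\le o_P(\delta^*)$, and that $q+p=o_P(\delta^*)$ when $k<M$. Also $q-p\le0$, with equality when $k=M$. In both cases
\begin{equation}\label{q2}
q+|p|=\max(q+p,\ q-p)=o_P(\delta^*).
\end{equation}

\textbf{Step 5: conclusion.} Since $H_M=O_P(\delta)$, equations (\ref{pq})--(\ref{q2}) imply $\delta^*=O_P(\delta)$. Each $o_P(\delta^*)$ is therefore $o_P(v^{-1/2})+o_P(\rho/\log N)$. Up to terms $o_P(v^{-1/2})+O_P(\rho/\log N)$, we thus have $p=H_M$, with $q=0$ if $\alpha_0<1$ and $q=-|H_M|$ if $\alpha_0=1$. Finally,
\[
\tk\big(N^{2(\ta-\alpha_0)}-1\big)=q-p+O_P(1/M),\qquad\tk-\kappa=(A-\kappa)+p .
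\]
Multiply by $v^{1/2}$, collect the terms of order $v^{1/2}\rho/\log N$ in $E_3$ and $E_4$, and apply (\ref{GH}).
\end{proof}

\section{Some lemmas}

Both lemmas are stated under Assumptions \ref{A1} and \ref{A3}. Neither restricts the lag.

\begin{lem}\label{lem1}
Let $X$ and $Y$ be covariance stationary series whose terms lie in the closed linear span of the variables $\zeta_{kt}$ and $\nu_{jt}$. Put $V=L^{-1}\sum_{t=1}^LX_tY_{t+\tau}$. Then
\[
\|V-EV\|_2\le CL^{-1/2}\lambda(X)\lambda(Y),\qquad\|\hc(X,Y)-V\|_2\le CL^{-1}\lambda(X)\lambda(Y).
\]
\end{lem}

\begin{lem}\label{lem2}
Let $Z=L^{1/2}(\bmu'\bS\bmu-\kappa)$. Along any sequence of pairs $(L,\tau)$ with $L\to\infty$ and $\Var Z\to\omega\ge0$, we have $Z\dto\mathcal N(0,\omega)$.
\end{lem}

\section{Proofs of Lemmas \ref{lem1} and \ref{lem2}}

\begin{proof}[Proof of Lemma \ref{lem1}]
List the $\zeta_{kt}$ and $\nu_{jt}$ as $\epsilon_1,\epsilon_2,\ldots$. Consider finite linear combinations $P_t=\sum_ap_{ta}\epsilon_a$ and $Q_t=\sum_bq_{tb}\epsilon_b$. The variables $\epsilon_a^2-1$ and $\epsilon_a\epsilon_b$ $(a<b)$ are centred and orthogonal, with bounded variances. Hence
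\begin{equation}\label{quad}
\Var\Big(\sum_tP_tQ_t\Big)\le C\sum_{a,b}\Big(\sum_tp_{ta}q_{tb}\Big)^2=C\sum_{t,t'}E(P_tP_{t'})\,E(Q_tQ_{t'}).
\end{equation}
A single term with $P=Q$ gives $\|P\|_4\le C\|P\|_2$. So this inequality and (\ref{quad}) extend by continuity to the closed linear span.

For $P_t=X_t$ and $Q_t=Y_{t+\tau}$, the right side of (\ref{quad}) is at most $CL\lambda(X)^2\lambda(Y)^2$. This is the first bound. Next, $V-\hc(X,Y)$ is the product of two sample means. Their $L^2$ norms, and hence their $L^4$ norms, are at most $CL^{-1/2}\lambda(X)$ and $CL^{-1/2}\lambda(Y)$. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Fix a real $x$ and put $\Phi(Z)=Ee^{ixZ}-\exp(-x^2\Var(Z)/2)$. Then $|\Phi(Z)-\Phi(Z')|\le2|x|\,\|Z-Z'\|_2$. So it suffices to find $Z'$ with $\Phi(Z')\to0$ and $\limsup\|Z-Z'\|_2$ arbitrarily small.

By Assumption \ref{A3}, $\bmu'\bF_t=\sum_{j\ge0}c_j\varepsilon_{t-j}$, where the $\varepsilon_t=\sum_k\zeta_{kt}$ are i.i.d.\ and $\sum_j|c_j|<\infty$. For fixed $K$ and $B$ put
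\[
w_t=\sum_{j=0}^Kc_j\varepsilon_{t-j},\qquad W_t=w_tw_{t+\tau}1\{|w_tw_{t+\tau}|\le B\},\qquad Z'=L^{-1/2}\sum_{t=1}^L(W_t-EW_t).
\]
Call $t$ and $t'$ neighbours if $t-t'$ is within $K$ of $0$, $\tau$ or $-\tau$. Each $t$ has at most $D=6K+3$ neighbours, including itself. The products at $t$ and $t'$ involve disjoint sets of innovations unless $t$ and $t'$ are neighbours. We claim that, uniformly in $\tau$,
\[
\|Z-Z'\|_2\le CL^{-1/2}+C\sum_{j>K}|c_j|+\Big(2D\,E\big[w_0^41\{w_0^2>B\}\big]\Big)^{1/2}.
\]
The first two terms are the costs, by Lemma \ref{lem1}, of removing the sample means and of replacing $\bmu'\bF_t$ by $w_t$. The third is the cost of the truncation at $B$: only neighbours contribute covariances, and $|w_tw_{t+\tau}|\le w_t^2\vee w_{t+\tau}^2$. Choosing first $K$ and then $B$ large makes $\limsup\|Z-Z'\|_2$ as small as we wish.

A joint cumulant vanishes when its arguments split into two independent groups. So the joint cumulant of $W_{t_1},\ldots,W_{t_r}$ is zero unless $t_1,\ldots,t_r$ are connected by the neighbour relation. There are at most $LD^{r^2}$ such tuples, and each cumulant is bounded in terms of $r$ and $B$. The $r$th cumulant of $Z'$ is therefore $O(L^{1-r/2})$ for $r\ge2$. Thus $Z'$ has mean zero and bounded variance, and its higher cumulants tend to zero. By the method of moments, $\Phi(Z')\to0$ along every subsequence on which $\Var Z'$ converges, and hence along the whole sequence.
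\end{proof}

\end{document}
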